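\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}

\title{A One-Step Convergence Proof for Intermittent Pulling with Local Compensation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pulling Reduction with Local Compensation (PRLC) is a distributed Stochastic Gradient Descent (SGD) method in which each worker downloads the global model with probability $r$ and otherwise applies its own gradient. Wang et al.\ proved its convergence for smooth non-convex objectives by tracing each worker back to its last download. We give a short, self-contained proof that looks at one iteration only. The gap between the local and global models obeys an exact one-step identity, and the triangle inequality bounds it. This yields two results. First, the theorem of Wang et al.\ holds with smaller constants and for every learning rate up to $1/L$, whatever the value of $r$. Second, on their original range of learning rates, the bounded-gradient assumption can be dropped, and the error caused by skipped downloads is of order $1/r$ instead of $1/r^2$.
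\end{abstract}

\section{Introduction}
In Federated Learning, workers train a shared model by pushing gradients to a server and pulling the updated model back. The cost of this exchange can be lowered by shortening the messages or by sending fewer of them. PRLC, introduced by Wang, Qu, Guo, Gao, Li and Ye~\cite{prlc}, takes the second route: a worker skips pulls at random and takes a local step in their place. The main theorem of~\cite{prlc} bounds the average squared gradient norm of the global model, and it implies a linear speedup in the number of workers.

The proof in~\cite{prlc} writes the local model and the global model as sums of all gradients applied since the last pull, and estimates the two sums separately. Their length is random. The estimate therefore produces a triple sum of past gradients, which has to be reordered and then absorbed by a negative term of the descent inequality. This absorption forces a learning rate of order $r/L$.

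These steps disappear if the two updates are subtracted before anything is estimated. In one iteration, the gap between a worker and the server is either erased or moved by a \emph{centered} gradient, that is, the worker's gradient minus the average one. In the root-mean-square norm, random erasure is a multiplication by $\sqrt{1-r}$, and centering never increases length. The gap is thus controlled by a scalar contraction.

The paper makes three contributions.
\begin{itemize}
\item We prove the main theorem of~\cite{prlc} at full strength from one identity, one induction and the usual descent step (Theorem~\ref{thm:main} and Corollary~\ref{cor:source}). No result of~\cite{prlc}, or of any other convergence analysis, is invoked.
\item We use the same identity to remove the bounded-gradient assumption, without shrinking the original range of learning rates (Theorem~\ref{thm:noG}).
\item For strongly convex objectives, we show that neither a gradient bound nor an $r$-dependent learning rate is needed (Theorem~\ref{thm:convex}).
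\end{itemize}

Section~\ref{sec:related} reviews the earlier arguments on which ours draws, and Section~\ref{sec:prelim} fixes the setting. The whole proof of the main theorem is in Section~\ref{sec:main}, and the rest of Section~\ref{sec:analysis} contains the extensions. Section~\ref{sec:compare} compares the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Analyses of local SGD usually combine a descent inequality with a bound on the distance between the local models and a reference sequence. This plan follows the perturbed-iterate view of Mania et al.~\cite{mania}, and was applied to local SGD by Stich~\cite{stich}. The closest instance is due to Yu, Yang and Zhu~\cite[Theorem~1]{yu}, and our descent step is the same computation as theirs. Their gap estimate concerns a fixed synchronization period and, like that of~\cite{prlc}, goes back to the last synchronization. Nadiradze et al.~\cite{elastic} turn the gap bound into a general condition called elastic consistency, which must still be verified for each algorithm.

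Error feedback is a second source of ideas. Following Stich, Cordonnier and Jaggi~\cite{memory}, Karimireddy et al.~\cite[Lemma~3]{ef} bound the residual of a compressed gradient method by a one-step recursion. Our observation is that the PRLC gap is such a residual: the compressor transmits everything with probability $r$ and nothing otherwise, and its input is the centered gradient. Our estimate~\eqref{eq:gap} is the counterpart of their lemma and has the same constant. We prove it directly.

For workers with identically distributed data, analyses of local SGD without a gradient bound appear in~\cite{coop,framework,khaled,woodworth}. They separate the noise from the mean gradient, as we do in Section~\ref{sec:noG}. Gorbunov et al.~\cite{gorbunov} and Hou et al.~\cite{hou} allow random synchronization times, and the pairwise comparison of workers in Section~\ref{sec:convex} follows~\cite{woodworth,hou}. In local SGD all workers synchronize together, so the reference model is the mean of the local ones. In PRLC this is generally false, and our estimates do not assume it.

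\section{Preliminaries}\label{sec:prelim}
A server and $P$ workers minimize a function $F:\mathbb{R}^d\to\mathbb{R}$. We write $\|\cdot\|$ for the Euclidean norm and $g(\omega;\xi)$ for the stochastic gradient at $\omega$ on a mini-batch $\xi$. The assumptions are those of~\cite{prlc}.

\begin{assumption}[$L$-smooth function]\label{a:smooth}
For all $x,y$ we have $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$, and hence
\[
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}[bounded value]\label{a:lower}
There is a constant $F^*$ with $F(\omega_t)\ge F^*$ for every global iterate $\omega_t$.
\end{assumption}

\begin{assumption}[bounded gradient]\label{a:G}
$\|g(\omega;\xi)\|\le G$ for all $\omega$ and $\xi$.
\end{assumption}

\begin{assumption}[unbiased gradient]\label{a:unbiased}
$\E_\xi\, g(\omega;\xi)=\nabla F(\omega)$ for all $\omega$.
\end{assumption}

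\begin{assumption}[bounded variance]\label{a:var}
$\E_\xi\|g(\omega;\xi)-\nabla F(\omega)\|^2\le\sigma^2$ for all $\omega$.
\end{assumption}

We put $\Delta=F(\omega_1)-F^*$. When $F$ has a minimizer $\omega^*$, we take $F^*=F(\omega^*)$.

For a family $u=(u^1,\dots,u^P)$ of random vectors, one per worker, define
\[
\bar u=\frac1P\sum_{i=1}^P u^i,
\qquad
\N{u}=\Big(\frac1P\sum_{i=1}^P\E\|u^i\|^2\Big)^{1/2}.
\]
A single random vector is identified with the family of $P$ copies of itself. Being an $L^2$ norm, $\N{\cdot}$ satisfies the triangle inequality. Since $\sum_i(u^i-\bar u)=0$, we also have
\begin{equation}\label{eq:pyth}
\N{u}^2=\N{\bar u}^2+\N{u-\bar u}^2 .
\end{equation}
In particular, neither averaging nor centering increases the norm.

\section{Method and Analysis}\label{sec:analysis}
Algorithm~\ref{alg:prlc} recalls PRLC. The mini-batches of an iteration are independent of each other and of the past. Each decision to pull is independent of the past and of the current mini-batches. We write $\E_t$ for expectation given everything before iteration $t$. All expectations below are finite, by induction on $t$, because $\nabla F$ grows at most linearly and the noise has finite variance.

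\begin{algorithm}[htbp]
\caption{PRLC~\cite{prlc} with a fixed learning rate}
\label{alg:prlc}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} common starting point $\omega_1^i=\omega_1$, learning rate $\eta$, pulling ratio $r\in(0,1]$
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Worker $i$ pushes $g_t^i=g(\omega_t^i;\xi_t^i)$, for $i=1,\dots,P$;
\STATE The server sets $\omega_{t+1}=\omega_t-\eta\bar g_t$;
\STATE Worker $i$ sets $\omega_{t+1}^i=\omega_{t+1}$ with probability $r$, and $\omega_{t+1}^i=\omega_t^i-\eta g_t^i$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of PRLC}\label{sec:main}
Let $e_t^i=\omega_t^i-\omega_t$ be the gap of worker $i$, so that $e_1=0$. If the worker pulls, then $e_{t+1}^i=0$. Otherwise $e_{t+1}^i=e_t^i-\eta(g_t^i-\bar g_t)$. The decision is independent of the latter vector, and therefore
\begin{equation}\label{eq:step}
\N{e_{t+1}}=\sqrt{1-r}\;\N{e_t-\eta(g_t-\bar g_t)} .
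\end{equation}
This is the only fact about the pulling rule that we use.

\begin{theorem}[Convergence property, non-convex objective]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:var} hold, and let $0<r\le1$ and $0<\eta\le 1/L$. Then, for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega_t)\|^2
\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{P}+\frac{4(1-r)}{r^2}\,\eta^2L^2G^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The gap.} By~\eqref{eq:pyth}, $\N{g_t-\bar g_t}\le\N{g_t}\le G$. Apply the triangle inequality in~\eqref{eq:step} and use $\sqrt{1-r}\le1-r/2$:
\[
\N{e_{t+1}}\le(1-r/2)\,\N{e_t}+\sqrt{1-r}\;\eta G .
\]
Since $e_1=0$, induction gives
\begin{equation}\label{eq:gap}
\N{e_t}\le\frac2r\sqrt{1-r}\;\eta G\qquad\text{for all }t.
\end{equation}

\emph{The descent.} Put $h_t^i=\nabla F(\omega_t^i)$. Given the past, the errors $g_t^i-h_t^i$ are independent with mean zero, so $\E_t\bar g_t=\bar h_t$ and $\E_t\|\bar g_t\|^2\le\|\bar h_t\|^2+\sigma^2/P$. Smoothness and $L\eta\le1$ give
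\begin{align*}
\E_tF(\omega_{t+1})-F(\omega_t)
&\le-\eta\langle\nabla F(\omega_t),\bar h_t\rangle+\frac\eta2\|\bar h_t\|^2+\frac{L\eta^2\sigma^2}{2P}\\
&=-\frac\eta2\|\nabla F(\omega_t)\|^2+\frac\eta2\|\bar h_t-\nabla F(\omega_t)\|^2+\frac{L\eta^2\sigma^2}{2P}.
\end{align*}
By~\eqref{eq:pyth} and smoothness, $\N{\bar h_t-\nabla F(\omega_t)}\le\N{h_t-\nabla F(\omega_t)}\le L\N{e_t}$. Taking expectations, we obtain
\begin{equation}\label{eq:descent}
\E\|\nabla F(\omega_t)\|^2
\le\frac2\eta\,\E\big[F(\omega_t)-F(\omega_{t+1})\big]+\frac{L\eta\sigma^2}{P}+L^2\N{e_t}^2 .
\end{equation}
Insert~\eqref{eq:gap} and average over $t=1,\dots,T$. The differences of function values telescope to at most $\Delta$, which proves~\eqref{eq:main}.
\end{proof}

The original statement follows by comparing constants.

\begin{corollary}[Theorem~1 of~\cite{prlc}]\label{cor:source}
Let Assumptions~\ref{a:smooth}--\ref{a:var} hold, let $\omega^*$ minimize $F$, and let
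\[
0<\eta\le\eta_r:=\frac{-2Lr^2+\sqrt{4L^2r^4+32L^2r^2(1-r)(2-r)}}{16L^2(1-r)(2-r)},
\]
where the quotient is read as its limit when $r=1$. Then, for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega_t)\|^2\le\frac{2|F(\omega_1)-F(\omega^*)|}{\eta T}+2A,
\]
where $A=\big[2\eta^2L^2(1-r)(2-r)(PG^2+2\sigma^2)+L\eta\sigma^2r^2\big]/(Pr^2)$.
\end{corollary}

\begin{proof}
The expression under the root equals $\big(2Lr(4-3r)\big)^2$, so
\begin{equation}\label{eq:etar}
\eta_r=\frac{r}{2(2-r)L}\le\frac1{2L}.
\end{equation}
Hence Theorem~\ref{thm:main} applies. The last two terms of~\eqref{eq:main} are at most the corresponding terms of
\[
2A=\frac{2L\eta\sigma^2}{P}+\frac{4(1-r)(2-r)}{r^2}\,\eta^2L^2\Big(G^2+\frac{2\sigma^2}{P}\Big).\qedhere
\]
\end{proof}

\textbf{Discussion.} Suppose that $\Delta,\sigma>0$ and $T\ge L\Delta P/\sigma^2$. The choice $\eta=\sqrt{\Delta P/(L\sigma^2T)}$ is then admissible in Theorem~\ref{thm:main} and gives
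\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega_t)\|^2
\le3\sqrt{\frac{L\Delta\sigma^2}{PT}}+\frac{4(1-r)L\Delta G^2}{r^2\sigma^2}\cdot\frac PT .
\]
This is the linear speedup of~\cite[Theorem~2]{prlc}, where the threshold on $T$ is larger by the factor $4(2-r)^2/r^2$.

The proof also covers non-IID data, which~\cite{prlc} leaves for future work. Let $F=\frac1P\sum_iF_i$ with each $F_i$ $L$-smooth, and let worker $i$ satisfy Assumptions~\ref{a:G}--\ref{a:var} with $F_i$ in place of $F$. Put $h_t^i=\nabla F_i(\omega_t^i)$. Then $\bar h_t-\nabla F(\omega_t)$ is the mean of the vectors $\nabla F_i(\omega_t^i)-\nabla F_i(\omega_t)$, so $\N{\bar h_t-\nabla F(\omega_t)}\le L\N{e_t}$ still holds. Nothing else changes, and~\eqref{eq:main} follows.

\subsection{PRLC Needs No Gradient Bound}\label{sec:noG}
Assumption~\ref{a:G} was used only for~\eqref{eq:gap}. In the setting of Section~\ref{sec:prelim} all workers estimate the same function, so centering cancels the common part $\nabla F(\omega_t)$ of their gradients, however large it is. This lets us drop the assumption.

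\begin{theorem}[Convergence property, unbounded gradients]\label{thm:noG}
Let Assumptions~\ref{a:smooth}, \ref{a:lower}, \ref{a:unbiased} and~\ref{a:var} hold, and let $0<r\le1$ and $0<\eta\le\eta_r$. Then, for every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\omega_t)\|^2
\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{P}+\frac{2(1-r)}{r}\,\eta^2L^2\sigma^2 .
\]
\end{theorem}

\begin{proof}
Write $g_t=h_t+n_t$. The family $n_t-\bar n_t$ has conditional mean zero, and $\N{n_t-\bar n_t}\le\sigma$ by~\eqref{eq:pyth}. The families $e_t$ and $h_t$ are determined by the past. Squaring~\eqref{eq:step} therefore gives
\begin{equation}\label{eq:noise}
\N{e_{t+1}}^2\le(1-r)\Big(\N{e_t-\eta(h_t-\bar h_t)}^2+\eta^2\sigma^2\Big).
\end{equation}
Centering $h_t-\nabla F(\omega_t)$ produces $h_t-\bar h_t$, so $\N{h_t-\bar h_t}\le L\N{e_t}$. With $x=\eta L$, the norm on the right of~\eqref{eq:noise} is thus at most $(1+x)\N{e_t}$.

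By~\eqref{eq:etar}, the condition $\eta\le\eta_r$ is equivalent to $1-r\le(1-r/2)(1-2x)$. Since $(1-2x)(1+x)^2=1-3x^2-2x^3\le1$, we get
\[
\N{e_{t+1}}^2\le(1-r/2)\,\N{e_t}^2+(1-r)\eta^2\sigma^2 .
\]
Induction gives $\N{e_t}^2\le2(1-r)\eta^2\sigma^2/r$. Insert this in~\eqref{eq:descent} and average over $t$.
\end{proof}

\subsection{Extensions: Strongly Convex Objectives}\label{sec:convex}
A strongly convex function on $\mathbb{R}^d$ has unbounded gradients, so here it matters that Assumption~\ref{a:G} can be avoided. Convexity also removes the factor $1+x$ from the preceding proof, and with it the dependence of the learning rate on $r$.

\begin{theorem}[Convergence property, $c$-strongly convex objective]\label{thm:convex}
Let $F$ be $c$-strongly convex with minimum value $F^*$, and let Assumptions~\ref{a:smooth}, \ref{a:unbiased} and~\ref{a:var} hold. If $0<r\le1$ and $0<\eta\le1/L$, then, for every $t\ge0$,
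\[
\E F(\omega_{t+1})-F^*\le(1-\eta c)^t\Delta+\frac{K}{2c},
\qquad
K=\frac{L\eta\sigma^2}{P}+\frac{1-r}{r}\,\eta^2L^2\sigma^2 .
\]
\end{theorem}

\begin{proof}
A convex $L$-smooth function satisfies
\[
\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge\tfrac1L\|\nabla F(x)-\nabla F(y)\|^2
\]
for all $x,y$~\cite[Theorem~2.1.5]{nesterov}. Expanding the square shows that $S(x)=x-\eta\nabla F(x)$ is $1$-Lipschitz. Put $v=e_t-\eta(h_t-\bar h_t)$. Then $\bar v=\bar e_t$, and
\[
\|v^i-v^j\|=\|S(\omega_t^i)-S(\omega_t^j)\|\le\|e_t^i-e_t^j\| .
\]
Every family $u$ satisfies $\N{u-\bar u}^2=\frac1{2P^2}\sum_{i,j}\E\|u^i-u^j\|^2$, so~\eqref{eq:pyth} yields $\N{v}\le\N{e_t}$. Inequality~\eqref{eq:noise}, which holds for any $\eta$, now gives $\N{e_t}^2\le(1-r)\eta^2\sigma^2/r$ by induction.

Strong convexity implies $\|\nabla F(\omega)\|^2\ge2c\,(F(\omega)-F^*)$. Hence~\eqref{eq:descent} gives
\[
\E F(\omega_{t+1})-F^*\le(1-\eta c)\big(\E F(\omega_t)-F^*\big)+\eta K/2 .
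\]
As $0<\eta c\le1$, iterating this inequality proves the claim.
\end{proof}

\section{Comparisons}\label{sec:compare}
Table~\ref{tab:compare} lists the three non-convex guarantees.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lccc}
\toprule
Result & Largest $\eta L$ & Noise term & Cost of skipped pulls\\
\midrule
\cite[Theorem~1]{prlc} & $\frac{r}{2(2-r)}$ & $2L\eta\sigma^2/P$ & $\frac{4(1-r)(2-r)}{r^2}\eta^2L^2\big(G^2+\frac{2\sigma^2}{P}\big)$\\[5pt]
Theorem~\ref{thm:main} & $1$ & $L\eta\sigma^2/P$ & $\frac{4(1-r)}{r^2}\eta^2L^2G^2$\\[5pt]
Theorem~\ref{thm:noG} & $\frac{r}{2(2-r)}$ & $L\eta\sigma^2/P$ & $\frac{2(1-r)}{r}\eta^2L^2\sigma^2$\\
\bottomrule
\end{tabular}
\caption{Each bound is $2\Delta/(\eta T)$ plus the last two columns.}
\label{tab:compare}
\end{table}

The proof in~\cite{prlc} is the only earlier proof of Corollary~\ref{cor:source} known to us. Besides the descent step, it uses three auxiliary lemmas, the distribution of the time $k$ since the last pull, the series $\sum_\ell\ell^2(1-r)^\ell$, the reordering of a triple sum, and an absorption argument. Here all of these are replaced by the passage from~\eqref{eq:step} to~\eqref{eq:gap}.

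One could also shorten that proof by adapting~\cite{yu}, bounding the gap by $2\eta Gk$ and then estimating $\E k^2$. This route still unrolls both trajectories, identifies the truncated geometric law of $k$, and sums the same series. Our proof does none of these, and its gap bound is smaller by the factor $2-r$ than the resulting $4(1-r)(2-r)\eta^2G^2/r^2$. The customary error-feedback argument~\cite{ef} works with squared norms, so it needs Young's inequality with a tuned parameter. Working with the norm itself removes that step as well.

\section{Conclusion and Future Work}\label{sec:conclusion}
The convergence of PRLC follows from the one-step identity~\eqref{eq:step} and the standard descent inequality. The triangle inequality turns this identity into a stronger form of the main theorem of~\cite{prlc}, and splitting off the noise first removes the gradient bound.

Theorems~\ref{thm:noG} and~\ref{thm:convex} use the fact that all workers estimate the same objective. We have not treated non-IID data with unbounded gradients, where centering leaves an additional term that measures the disagreement between the workers' objectives.

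\end{document}
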